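\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{Chain-of-Thought and Stateless Communication:\\
A Tight Quadratic Price of Forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

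\begin{abstract}
A chain of thought keeps every token it writes, so its memory, summed over its
steps, is quadratic in its length. Compressed looped Transformers and
context-compaction schemes try to pay less by forgetting and, when necessary,
recomputing from the input. Lower bounds based on ordinary communication
complexity cannot measure the cost of forgetting, since they apply equally to a
model that remembers everything.

We determine this cost in the worst case. In a stateless two-party protocol,
each player sees only their own input and the latest message. Every Boolean
function of communication complexity $C$ has a stateless protocol of total
length $O(C^2/\log C)$. We prove that an explicit function requires
$\Omega(C^2/\log C)$, even for randomised protocols on uniform inputs. To our
knowledge this gives the first polynomial communication--space trade-off for an
explicit Boolean function in the unrestricted model of Beame, Tompa and Yan,
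where earlier trade-offs needed many outputs. An $n$-bit function computable
with $\sqrt n$ bits of communication needs $n/(S\,\polylog\, n)$ bits when the
players have memory $S$.

A chain of thought computes the same function with $\sqrt n$ tokens. Every
Transformer with a read-only prompt, however it loops, erases or summarises,
needs cumulative memory $n/\polylog\, n$ to compute it. The result holds at
logarithmic precision, covers every memory budget, and uses no complexity
assumption.
\end{abstract}

\section{Introduction}

A reasoner that will need an intermediate result again can store it or recompute
it. Chain-of-thought (CoT) stores everything. A compressed looped Transformer
keeps a few latent slots and returns to the input for whatever it has dropped.
\citet{zhang} formalised this contrast. That paper shows that loops with
polylogarithmic state cannot decide $\mathsf P$-complete problems unless
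$\mathsf P$ lies in polylogarithmic space. It asks for lower bounds on explicit
tasks, and for an account of the budgets between a compressed state and a full
hidden sequence.

Communication complexity gives a partial answer. An iteration moves few bits
between the two halves of the input, so a task with high communication
complexity needs many iterations \citep{xie}. This argument measures how fast a
model can read. It would give the same bound if the model could keep everything
it had ever read. To show that \emph{persistent memory} matters, one needs a task
that requires little reading and is nevertheless expensive for a model that
forgets.

Such a statement is a communication--space trade-off. These have been studied for
over thirty years \citep{ltt,bty,ksw,klauck}. For unrestricted protocols, the
known proofs bound the number of outputs produced in each short stretch of the
computation. They say nothing about a task whose answer is one bit.

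We prove the optimal trade-off for one-bit answers. We write $n$ for the input
length, $s$ for the number of slots, $d$ for the width, $p$ for the precision,
and $T$ for the number of steps, so that a loop has $M=sdp$ bits of memory. The
\emph{cumulative memory} of a computation is the size of its state summed over
its steps. For a loop this is $MT$. Our task, \emph{chase-and-recall}, consists
of $\ell$ lookups in tables of $N\ge2\ell$ entries, where each address is
assembled from the results of earlier lookups. Its communication complexity is
$O(\ell\log N)$. We show that its cumulative memory is
\[
\Omega\big(\ell^2\log(N/\ell)\big),
\]
even if each step may compute an arbitrary function of the state and of one half
of the input.

\medskip\noindent The paper has four contributions:
\begin{itemize}
\item We prove this lower bound for randomised protocols on uniformly random
inputs, with states whose length may vary during the run.
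\item We show that the largest cumulative memory needed by a Boolean function of
communication complexity $C$ is $\Theta(C^2/\log C)$.
\item We obtain a communication--space trade-off for an explicit Boolean
function, and a multi-pass streaming lower bound that is nearly the square of the
function's communication complexity.
\item We show that the quadratic cumulative memory of CoT is unavoidable, up to
polylogarithmic factors, for Transformers with a read-only prompt. On a task that
CoT solves in $\sqrt n$ steps, a compressed loop with any budget $M$ needs
$n/(M\,\polylog\,n)$ iterations.
\end{itemize}

\noindent Section~\ref{sec:related} discusses earlier work.
Section~\ref{sec:models} introduces the models and the task.
Section~\ref{sec:formal} states the results and explains the ideas, and
Section~\ref{sec:discussion} describes their limits. Complete proofs are in
Appendices~\ref{app:graph}--\ref{app:transformer}.

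\section{Related work}
\label{sec:related}

\paragraph{Looped Transformers with a read-only input.}
We take the compressed loop, and the three-pass evaluation of attention, from
\citet{zhang}. \citet{xie} simulate loops with a frozen key-value cache by
ordinary two-party protocols. They deduce that, at small width, $k$-hop pointer
chasing needs $k$ iterations and set disjointness needs nearly linearly many.
Their bounds come from the round and communication complexity of the task. Ours
is the product of the number of rounds and the number of bits in the task's
natural protocol.

\paragraph{Context compaction.}
Reasoning models can be trained to erase intermediate thoughts \citep{pencil} or
to replace them with summaries \citep{memento}. \citet{zhu} observe that
compressing the cache tends to lengthen the reasoning, which cancels part of the
saving. On our task, essentially all of the saving must cancel.

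\paragraph{Communication--space trade-offs.}
\citet{ltt} proved trade-offs for a restricted class of protocols. \citet{bty}
introduced the unrestricted model and treated matrix--vector products and
hashing. \citet{ksw} and \citet{klauck} added further matrix problems and quantum
protocols. All of these problems have many outputs. The superlinear bounds of
\citet{brody} are also for non-Boolean functions. Our stateless protocols are the
memoryless protocols of \citet{ap}, with a free clock and with total message
length as the cost. They use the length of the longest message, for which the
known explicit lower bounds are only logarithmic in $n$.

\paragraph{Memory-hard functions.}
Our task is a graph labelling function of the kind used in cryptography.
\citet{as} introduced cumulative memory in the parallel random oracle model.
\citet{abp} showed that depth-robust graphs \citep{egs} have high cumulative
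pebbling cost, by retaining the configurations at evenly spaced times. This is
the closest antecedent of our proof. We also adapt the prediction argument of
\citet{dkw} and \citet{as}. \citet{hhl} prove space separations for short outputs
in the query model. In all these works the algorithm accesses a table by querying
its entries. A player in a protocol sees a whole table. In one step the player
can search it, hash it, or evaluate its low-degree extension. The last operation
is how \citet{cm} beat the pebbling bound for tree evaluation, so pebbling bounds
cannot be assumed to transfer.

\paragraph{Lifting and other tools.}
Guessing checkpoints and verifying the segments between them goes back to
\citet{nep}. We use the density-restoring partition of \citet{gpw}, which
\citet{myz} applied to pointer chasing. \citet{drnv} used round-preserving lifting
to prove size--space trade-offs for proofs. Our graph follows the recursive
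construction of \citet{mmv}. The passage to a one-bit answer uses the lemma of
\citet{chang}, with the entropy proof of \citet{imr}.

\section{Models and memory accounting}
\label{sec:models}

Our first model includes loops and scratchpads, and permits any rule for editing
the state. Arithmetic conventions are in Appendix~\ref{app:model}.

\begin{definition}[Read-only reasoner]
\label{def:reasoner}
The state is a list of slots, each holding $d$ numbers at precision
$p=\Theta(\log n)$. The initial state does not depend on the input
$x\in\{0,1\}^n$. A step contains a constant number of attention sublayers, in
which the slots attend to the input positions and to one another. The key and
value of input position $i$ depend only on $x_i$, $i$ and the sublayer. Between
sublayers, the slots and attention outputs may be transformed by an arbitrary,
possibly randomised, rule. This rule may create or delete slots, or halt with an
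answer. Let $s_t$, with $1\le s_t\le\poly(n)$, be the largest number of slots in
step $t$. The \emph{cumulative memory} is the maximum of $\sum_t s_t\,d\,p$ over
all runs.
\end{definition}

A compressed loop with learned initial slots is the case $s_t=s$. A CoT decoder
that attends to the uncontextualised prompt is also a read-only reasoner. Its
slots are the cached activations of the generated tokens, and it may evict or
summarise them in any way.

\begin{definition}[Stateless protocol]
\label{def:stateless}
Alice holds $X$ and Bob holds $Y$. Starting from the empty string $\sigma_0$,
they compute binary strings
\[
\sigma_t=\varphi_t(\sigma_{t-1},X)\quad(t\text{ odd}),\qquad
\sigma_t=\varphi_t(\sigma_{t-1},Y)\quad(t\text{ even}),
\]
where the functions $\varphi_t$ are arbitrary. For $t\ge1$, the pair
$(t,\sigma_t)$ determines whether the protocol halts and what it outputs. A run of
$T$ steps has \emph{cost} $\sum_{t=1}^T(|\sigma_t|+1)$. A randomised protocol is a
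distribution over deterministic ones. The \emph{cumulative memory} of a protocol
is the largest cost of a run.
\end{definition}

The task is built on a sparse graph in which every large set of vertices contains
a long path.

\begin{lemma}[A depth-robust graph]
\label{lem:graph}
For each power of two $\ell\ge2$ there is a directed graph $G_\ell$ on $[\ell]$,
constructible in space $O(\log\ell)$, with the following properties. Every edge
$i\to j$ has $i<j$, and all edges $i\to i+1$ are present. In-degrees and
out-degrees are at most $\Delta=\Theta(\log^5\ell)$. Every $U\subseteq[\ell]$
contains a directed path with at least $|U|-\ell/4$ vertices.
\end{lemma}

\begin{definition}[Chase-and-recall]
\label{def:task}
Let $N=2^w$. A \emph{cell} is a pair $(i,a)\in[\ell]\times\F_2^w$. A
\emph{record} is an element of $\Gamma=(\F_2^w)^\Delta\times\F_2$, consisting of
$\Delta$ \emph{labels} and one \emph{flag}. A \emph{table} assigns a record to
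each cell. In a cell of vertex $i$, the $r$th label belongs to the $r$th edge
leaving $i$. The \emph{trajectory} of a table $Z$ is the list of cells
$(1,a_1),\dots,(\ell,a_\ell)$ defined by
\[
a_1=0,\qquad a_j=\bigoplus_{i\to j}Z(i,a_i)_{i\to j}.
\]
For tables $X$ and $Y$, the bit $\CR_{\ell,N}(X,Y)$ is the parity of the flags of
$Z=X\oplus Y$ along its trajectory. The input is $X$ followed by $Y$, and has
length $n=2\ell N(\Delta w+1)$.
\end{definition}

The edges $i\to i+1$ make this a pointer chase. The other edges require the recall
of earlier results.

\section{Lower bounds and the price of forgetting}
\label{sec:formal}

We first state the lower bound for stateless protocols, then show that it is
optimal, and finally apply it to Transformers.

\subsection{Stateless protocols need quadratic cumulative memory}

A cheap stateless protocol can be run in few rounds after guessing a few of its
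states. By an \emph{ordinary} protocol we mean one in which both players remember
the whole transcript.

\begin{lemma}[Checkpoints]
\label{lem:check}
Fix a deterministic stateless protocol and positive integers $B,L$. The inputs on
which its run costs at most $B$ can be partitioned into sets $W_\alpha$,
$\alpha\in\cA$, with $|\cA|\le LB\,2^{2B/L}$, so that each $\alpha$ has an ordinary
protocol $\Pi_\alpha$ of $L+1$ turns with two properties. Its transcript determines
whether the input lies in $W_\alpha$ and, if so, the output of the stateless
protocol. On $W_\alpha$, it sends at most $2B$ bits.
\end{lemma}

\begin{proof}[Proof intuition]
Guess every $L$th state, at the cheapest offset. Run all the segments between
guesses simultaneously, and check that they join up. Appendix~\ref{app:check}
gives the details.
\end{proof}

\begin{theorem}[Cumulative-memory lower bound]
\label{thm:main}
Let $\ell\ge2^{32}$ and $N\ge2\ell$ be powers of two, and let
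\[
B=2^{-30}\,\ell^2\log(N/\ell).
\]
On uniformly random $(X,Y)$, every randomised stateless protocol has probability
less than $3/5$ of outputting $\CR_{\ell,N}(X,Y)$ in a run of cost at most $B$.
\end{theorem}

The constants are not optimised. The theorem also bounds expected cost: a protocol
with success probability $2/3$ exceeds cost $B$ with probability at least $1/15$.

\begin{proof}[Proof intuition]
Apply Lemma~\ref{lem:check} with $L=\ell/8$. Each $\Pi_\alpha$ has far fewer turns
than the chase has steps. We refine it so that a player who has revealed too much
about some cells announces their records, and the other player replies with the
second share of those records. Call these cells \emph{requested}. Since
$Z=X\oplus Y$, the records of $Z$ are still unpredictable when they are requested.
In particular, a player cannot usefully search backwards for a record with a
desired value.

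By depth-robustness, requesting most of the trajectory in so few turns requires
$\Omega(\ell)$ cells to be requested before their addresses are determined. This
has probability $2^{-\Omega(\ell\log(N/\ell))}$, which survives a union bound over
the guesses $\alpha$. So a quarter of the trajectory is never requested. Finally,
the parities of Bob's flags that the transcript predicts lie in a subspace of
dimension $O(B)$. A trajectory with many unrequested cells almost never lies in
that subspace. The full proof is in Appendix~\ref{app:main}.
\end{proof}

\subsection{The bound is optimal}

\begin{proposition}[Upper bounds]
\label{prop:upper}
The function $\CR_{\ell,N}$ has deterministic communication complexity at most
$2\ell\log N$. Every Boolean function of deterministic communication complexity at
most $C$, where $C\ge2$, has a deterministic stateless protocol with cumulative
memory $O(C^2/\log C)$.
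\end{proposition}

The second bound is obtained by resending the transcript at each step, while
advancing $\log C$ levels of the protocol tree at a time. Together with
Theorem~\ref{thm:main}, the proposition gives two corollaries. All three
statements are proved in Appendix~\ref{app:upper}.

\begin{corollary}[The price of forgetting]
\label{cor:price}
The largest cumulative memory needed by a Boolean function of deterministic
communication complexity at most $C$ is $\Theta(C^2/\log C)$. This holds for both
deterministic and bounded-error stateless protocols. For each fixed
$\varepsilon>0$, the lower bound is attained by a polynomial-time computable
function on $O(C^{2+\varepsilon})$ bits.
\end{corollary}

\begin{corollary}[Communication--space trade-off]
\label{cor:tradeoff}
The $n$-bit function $\CR_{\ell,2\ell}$ has deterministic communication complexity
at most $\sqrt n$, for large $\ell$. Every bounded-error protocol for it in which
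the players have $S\ge1$ bits of memory communicates
\[
\Omega\!\left(\frac{n}{S\log^6n}\right)
\]
bits. The same bound holds for the number of passes of a streaming algorithm with
space $S$.
\end{corollary}

The function $\CR_{\ell,2\ell}$ has a decision tree of depth
$\sqrt n\,\polylog\,n$. Its ordinary communication complexity is therefore that
small under every partition of the input, and could not yield the streaming bound.

\subsection{Consequences for chain-of-thought and compressed loops}

\begin{theorem}[The quadratic cost of CoT is unavoidable]
\label{thm:transformer}
Let $\ell$ and $N$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] A CoT decoder with a read-only prompt computes $\CR_{\ell,N}$ with
$\ell(\log N+1)$ binary tokens. A compressed loop computes it with $s=T=\ell$. Both
have constant depth, width $\polylog\,n$ and precision $O(\log n)$, and are
logspace-uniform.
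\item[(ii)] Every read-only reasoner that computes $\CR_{\ell,N}$ with probability
at least $3/5$ on uniform inputs has cumulative memory
$\Omega(\ell^2\log(N/\ell))$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof intuition]
For (i), attention fetches the earlier addresses and then the records that they
point to. For (ii), Alice and Bob evaluate attention over their halves of the
input, passing the slots and the partial sums between them. See
Appendix~\ref{app:transformer}.
\end{proof}

With $N=2\ell$, CoT uses at most $\sqrt n$ tokens, while every compressed loop has
$MT=\Omega(n/\log^6n)$. So a loop with $M=n^\beta$ and $\beta<1/2$ needs
polynomially more steps than CoT, although it can read polynomially more bits per
step. The bound on $MT$ is attained, up to polylogarithmic factors, at
$M=\sqrt n\,\polylog\,n$. With $N\ge\ell^{1+\varepsilon}$ we have
$\log(N/\ell)=\Theta(\log n)$, and the bound becomes
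\[
s\,d\,T=\Omega(\ell^2).
\]
Since $N$ may be arbitrarily large, this includes chains of thought whose length is
polylogarithmic in $n$.

\section{Discussion and limitations}
\label{sec:discussion}

On chase-and-recall, a reasoner can hold much less than its whole chain of thought
only by running proportionally longer. This does not depend on how the state is
encoded, on whether it is latent or textual, or on how the model was trained. The
upper and lower bounds use the same access to the input, so persistent memory
accounts for the separation. A compaction method for such reasoners can save more
than polylogarithmic factors only by exploiting structure in the task.

\paragraph{Limitations and next steps.}
The task was designed to be hard, and the results are asymptotic. The Transformer
bound requires a read-only prompt. Its proof allows each half of the prompt to be
preprocessed arbitrarily, but does not allow self-attention between the halves.
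\citet{zhang} also permits an initial state computed from the input in small space
and unlimited time. We exclude that option because it performs work that $T$ does
not count.

Our bounds stop just short of $n$. A cumulative-memory bound of
$n^{1+\varepsilon}$ for an explicit Boolean function would give the same bound on
time times space for branching programs, well beyond results such as those of
\citet{bssv}. Within that range, we determine the product of memory and steps,
but not the whole trade-off curve. We do not know whether polylogarithmic memory
can force a number of steps superpolynomial in $\ell$ when $N$ is much larger than
$\ell$. The quantum version of Corollary~\ref{cor:price} is also left open.

\appendix

\section{Computational conventions}
\label{app:model}

\begin{itemize}
\item Logarithms are to base two. A \emph{parent} of $j$ is a vertex $i$ with
$i\to j$ in $G_\ell$. Bounded error means error at most $1/3$.

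\item In an ordinary protocol the players alternate turns, with Alice first. A
message depends on the speaker's input and the earlier messages. Given the earlier
messages, the possible next messages form a prefix-free set. Deterministic
communication complexity is the least depth of a binary protocol tree with outputs
at its leaves.

\item In a protocol with memory $S$, bits are sent one at a time, and each player
retains $S$ bits between transmissions. Local computation, access to one's own
input, a clock and public randomness are free. This includes the communicating
Boolean branching programs of \citet{bty}.

\item Transformer arithmetic follows \citet{zhang}. Numbers are multiples of
$2^{-p}$ of magnitude at most $2^p$. Attention subtracts the maximum score before
exponentiating. Its sums are rounded and taken in index order, with input positions
before slots. The head dimensions sum to $d$. Our constructions use residual
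attention and ReLU sublayers, rounding to nearest, and no normalisation. The lower
bound allows any normalisation and activation function.
\end{itemize}

\section{Proof of Lemma~\ref{lem:graph}}
\label{app:graph}

\begin{proof}
Let $\ell=2^h$ and $\varepsilon=1/(4h)$. \citet{aghp} construct a multiset
$\cS\subseteq\F_2^h$ of size $\Theta((h/\varepsilon)^2)$ such that
$|\E_{z\in\cS}(-1)^{\langle\xi,z\rangle}|\le\varepsilon$ for every $\xi\neq0$. The
construction uses powering in a field of size $O(h/\varepsilon)$, and runs in space
$O(h)$. The projection $\cS_k$ of $\cS$ onto the first $k$ coordinates has the same
bias. Suppose $A,A'\subseteq\F_2^k$ have densities $\mu,\mu'>\varepsilon$. Fourier
expansion and Cauchy--Schwarz give
\begin{equation}
\label{eq:mix}
\Pr_{x\in\F_2^k,\;z\in\cS_k}[x\in A,\ x\oplus z\in A']
\ \ge\ \mu\mu'-\varepsilon\sqrt{\mu\mu'}\ >\ 0.
\end{equation}

Identify $[\ell]$ with $\{0,1\}^h$ in lexicographic order. Include all edges
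$i\to i+1$. For each $0\le k<h$ and each prefix $\pi$ of length $h-k-1$, also include
the edges $\pi0x\to\pi1y$ with $x\oplus y\in\cS_k$. All degrees are at most
$\Delta=h|\cS|+1=\Theta(h^5)$.

Fix $U$. We claim that in each block of $2^k$ vertices with a common prefix, some
path inside $U$, possibly empty, omits at most $\varepsilon k2^k$ of the block's
vertices in $U$. This is clear for $k=0$. For a block of size $2^{k+1}$, take such
paths in its two halves, and let $g=\lfloor\varepsilon2^k\rfloor+1$. If one path has
fewer than $g$ vertices, discard it. Otherwise, by \eqref{eq:mix}, an edge leads
from one of the last $g$ vertices of the first path to one of the first $g$ vertices
of the second. Join the paths along this edge. In both cases we lose at most
$2(g-1)\le\varepsilon2^{k+1}$ further vertices, which proves the claim. For $k=h$
the total loss is at most $\ell/4$.
\end{proof}

\section{Proof of Lemma~\ref{lem:check}}
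\label{app:check}

\begin{proof}
Encode a state $\sigma$ by a prefix-free code of length $2|\sigma|+1$. Consider a
run of cost at most $B$. It has $T\le B$ steps. Let $o\in[L]$ be the least offset
with
\[
\sum_{1\le t\le T,\ t\equiv o\ (\mathrm{mod}\ L)}(|\sigma_t|+1)\le B/L.
\]
Such an offset exists by averaging. Call the times in this sum \emph{checkpoints}.
The \emph{guess} $\alpha$ of the run consists of $T$, $o$ and the states at the
checkpoints. Let $\cA$ be the set of guesses that occur, and let $W_\alpha$ be the
set of inputs with guess $\alpha$. For fixed $T$ and $o$, the encoded lists of states
form a prefix-free set of strings of length at most $2B/L$. Hence
$|\cA|\le LB\,2^{2B/L}$.

Fix $\alpha$. Its checkpoints cut the steps $1,\dots,T$ into segments of at most $L$
steps. The protocol $\Pi_\alpha$ runs all segments in parallel, ignoring the halting
rule. The first segment starts from $\sigma_0$, and each other segment starts from
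the state listed in $\alpha$. A segment begins in turn $1$ if its first step is
Alice's, and in turn $2$ otherwise. In each turn, the speaker advances every active
segment by one step and sends the encoded new states. This takes $L+1$ turns. The
messages are prefix-free, because $\alpha$ fixes the number of active segments in
each turn.

If some segment reaches a checkpoint in a state different from the one listed in
$\alpha$, then the input is not in $W_\alpha$. Otherwise the segments join to form
the first $T$ steps of the true run. These steps determine whether the input is in
$W_\alpha$ and, if so, the output. On $W_\alpha$, each state of the run is sent
once, for a total of at most $2B$ bits.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Throughout this appendix, $X$ and $Y$ are independent uniform tables, and
\[
\lambda=\log(N/\ell)\ge1,\qquad B=2^{-30}\ell^2\lambda,\qquad R=\ell/8+1.
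\]
Thus $B$ is an integer, $R$ is odd, and $B/(\ell N)=2^{-30}\lambda2^{-\lambda}$.
Sections~\ref{app:refine}--\ref{app:flags} study one ordinary protocol $\Pi$ with $R$
turns. Section~\ref{app:finish} applies the results to the protocols $\Pi_\alpha$.

\subsection{Refining the protocol}
\label{app:refine}

A set $\cX$ of tables is \emph{dense off} a set $F$ of cells if, for every set $I$
of cells disjoint from $F$ and every $\gamma\in\Gamma^I$,
\[
\Pr_{X\in\cX}[X_I=\gamma]\le(2/|\Gamma|)^{|I|}.
\]
We add announcements to $\Pi$. At each moment, the inputs consistent with the public
history form a rectangle $\cX\times\cY$. We maintain sets $F_X$ and $F_Y$ of cells,
initially empty, such that all tables in $\cX$ agree on $F_X$ and all tables in $\cY$
agree on $F_Y$. When turn $t$ belongs to Alice, it has three parts. Bob's turns are
symmetric.
\begin{enumerate}
\item[(a)] Alice announces $X$ on $F_Y\setminus F_X$. These cells are added to $F_X$.
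\item[(b)] She sends her message in $\Pi$.
\item[(c)] The current set $\cX$ is partitioned as follows, with fixed
tie-breaking. While the remainder $\cX'$ is nonempty, choose an inclusion-maximal set
$I$ of cells, disjoint from $F_X$, for which some $\gamma$ satisfies
\[
\Pr_{X\in\cX'}[X_I=\gamma]\ge(2/|\Gamma|)^{|I|}.
\]
The empty set satisfies this condition, so $I$ exists. Remove
$\{X\in\cX':X_I=\gamma\}$ as the next part. Alice announces which part contains $X$.
The set $I$ of that part is denoted $I_t$, and is added to $F_X$.
\end{enumerate}
We say that the cells of $I_t$ are \emph{requested in turn $t$}. After turn $R$, which
is Alice's, Bob performs part (a) once more.

By the maximality of $I$, the speaker's set is dense off their fixed cells after
part (c). It does not change during the other player's turn. The initial sets are
also dense. At the end of turn $t$, the speaker's fixed set is $I_1\cup\dots\cup I_t$
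and the other player's is $I_1\cup\dots\cup I_{t-1}$. So the sets $I_t$ are disjoint,
and $Z=X\oplus Y$ becomes public on $I_t$ in the next part (a). At the end of turn
$t$, one share of $Z$ on $I_t$ is public and the other is dense. Therefore
\begin{equation}
\label{eq:fresh}
\Pr[Z_J=\gamma\mid\text{history through turn }t]\le(2/|\Gamma|)^{|J|}
\qquad\text{for all }J\subseteq I_t,\ \gamma\in\Gamma^J.
\end{equation}

A \emph{leaf} is a complete public history, which we identify with its rectangle
$\cX\times\cY$. At a leaf, $F_X=F_Y=F:=\bigcup_tI_t$, and $\cX$ is dense off $F$.

At any moment, let $Q$ be the number of cells requested so far, and let $\Lambda$ be
the number of bits sent so far in parts (b). Define
\[
\Phi=\log\frac{|\Gamma|^{\ell N-|F_X|}}{|\cX|}
+\log\frac{|\Gamma|^{\ell N-|F_Y|}}{|\cY|}.
\]
Both terms are nonnegative.

\begin{lemma}[Few cells are requested]
\label{lem:few}
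At the leaf, $\Pr[\Lambda\le2B\text{ and }\Phi+Q>3B]\le2^{-\lambda\ell}$.
\end{lemma}

\begin{proof}
Let $\Psi=2^{(\Phi+Q-\Lambda)/2}$, which starts at $1$. For each part of a turn, we
bound the expected factor by which $\Psi$ changes, given the history.

Suppose part (a) announces $k$ records, whose value is $\gamma$ with probability
$p_\gamma$. The expected factor is $\sum_\gamma\sqrt{p_\gamma|\Gamma|^{-k}}\le1$, by
Cauchy--Schwarz.

Suppose part (b) sends the message $m$ with probability $p_m$. The expected factor is
$\sum_m\sqrt{p_m2^{-|m|}}\le1$, by Cauchy--Schwarz and Kraft's inequality.

In part (c), let the $j$th part removed have probability $p_j$ and fix $k_j$ cells.
Put $q_j=\sum_{i\ge j}p_i$. By construction $p_j/q_j\ge(2/|\Gamma|)^{k_j}$. On that
part, $\Psi^2$ is multiplied by $(2/|\Gamma|)^{k_j}/p_j\le1/q_j$. The expected factor
is thus at most $\sum_jp_jq_j^{-1/2}\le\int_0^1x^{-1/2}\,dx=2$.

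So $\E\Psi\le2^R$ at the leaf. The event in the lemma implies $\Psi>2^{B/2}$, and has
probability at most $2^{R-B/2}$. Since $\ell\ge2^{32}$, we have
$B/2\ge2\lambda\ell\ge R+\lambda\ell$.
\end{proof}

The \emph{trace} of a table is the list of $\ell$ records on its trajectory. Given a
leaf, let $Z^*$ be a random table that agrees with $Z$ on $F$ and has fresh
independent uniform records elsewhere.

\begin{lemma}[Resampling]
\label{lem:resample}
For every leaf, every $Y\in\cY$ and every $\rho\in\Gamma^\ell$,
\[
\Pr_{X\in\cX}[X\oplus Y\text{ has trace }\rho]
\le2^\ell\,\Pr[Z^*\text{ has trace }\rho].
\]
\end{lemma}

\begin{proof}
The list $\rho$ determines $\ell$ distinct cells by the recurrence in
Definition~\ref{def:task}. A table has trace $\rho$ exactly when it holds the records
$\rho$ in those cells. If this contradicts the values of $Z$ on $F$, both
probabilities are zero. Otherwise, suppose $k$ of the cells lie outside $F$. The first
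probability is at most $(2/|\Gamma|)^k$ by density, and the second equals
$|\Gamma|^{-k}$.
\end{proof}

\subsection{Few trajectory cells are requested early}
\label{app:early}

Given a leaf and a trajectory, let $t_j$ be the turn in which $(j,a_j)$ is requested.
If $(j,a_j)\notin F$, set $t_j=\infty$ and call $j$ \emph{missed}. Call $j$
\emph{early} if $t_j<\infty$ and some parent $i$ of $j$ has $t_i\ge t_j$.

\begin{lemma}[Early or missed]
\label{lem:dichotomy}
If fewer than $\ell/4$ vertices are early, then at least $\ell/4$ are missed.
\end{lemma}

\begin{proof}
Let $U$ be the set of vertices that are neither early nor missed. The times $t_j$
increase strictly along every edge inside $U$. So a path in $U$ has at most
$R\le\ell/4$ vertices, and Lemma~\ref{lem:graph} gives $|U|\le\ell/2$.
\end{proof}

\begin{lemma}[Early requests are unlikely]
\label{lem:early}
For the trajectory of $X\oplus Y$,
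\[
\Pr[Q\le3B\text{ and at least }\ell/4\text{ vertices are early}]
\le2^{1-\lambda\ell/8}.
\]
\end{lemma}

\begin{proof}
The event depends only on the leaf and the trace. By Lemma~\ref{lem:resample}, we may
use the trajectory of $Z^*$ instead, at the cost of a factor $2^\ell$. So run the
refined protocol on uniform inputs, and then sample $Z^*$.

List the requested cells as $u_1,\dots,u_Q$, in order of turn and then
lexicographically. Fix $K\subseteq[3B]$ of size $m$. Let $\cE_K$ be the event that
$K\subseteq[Q]$ and that $\{u_k:k\in K\}$ is exactly the set of trajectory cells of
early vertices. We claim that
\begin{equation}
\label{eq:EK}
\Pr[\cE_K]\le2^\ell N^{-m}.
\end{equation}

\emph{An observer.} Call the cells $u_k$ with $k\in K$ \emph{hinted}. An observer who
knows $K$ watches the public history. It \emph{selects} cells, and later \emph{opens}
them by reading their records in $Z^*$. A vertex $j$ is \emph{ready} once each of its
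parents has an opened cell. Its \emph{computed address} is then the XOR of the labels
that these cells assign to the edges entering $j$. The observer follows three rules.
\begin{enumerate}
\item At the end of turn $t$, it selects each cell $(j,a)\in I_t$ that is hinted, or
for which $j$ is ready with computed address $a$. It opens these cells as one batch in
the next part (a).
\item After the protocol, it goes through $j=1,\dots,\ell$. If $j$ has no selected
cell, it selects the cell of $j$ at the computed address, and opens it as a batch of
one.
\item When a batch makes ready a vertex $j$ that has a selected hinted cell $(j,a)$,
the observer \emph{tests} whether $a$ is the computed address of $j$.
\end{enumerate}
It aborts at once if it selects two cells of one vertex, if it selects a hinted cell
of a vertex that is already ready, if rule 2 selects a cell in $F$, or if a test
fails. In particular, it opens at most $\ell$ cells.

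\emph{On $\cE_K$ the observer passes $m$ tests and does not abort.} We show by
induction on $t$ that the cells selected in turn $t$ are exactly the trajectory cells
in $I_t$. At the end of turn $t$, the opened cells are the trajectory cells with
$t_i<t$, so every computed address is correct. Hinted cells are on the trajectory by
the definition of $\cE_K$. Hence every selected cell is on the trajectory. Conversely,
a trajectory cell in $I_t$ belongs either to an early vertex, and is hinted, or to a
ready vertex. In both cases it is selected. An early vertex is not ready when its cell
is selected. By induction on $j$, rule 2 then selects exactly the trajectory cells of
the missed vertices, and these lie outside $F$. Every vertex eventually becomes ready,
so all $m$ tests take place and pass.

\emph{Tests rarely pass.} Condition on everything the observer has seen before it
opens a batch. This determines the $k$ cells in the batch and the $r$ tests that the
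batch triggers. Each assignment of records to the batch has conditional probability at
most $(2/|\Gamma|)^k$. Under rule 1 this is \eqref{eq:fresh}, and under rule 2 the
record is uniform. The tests concern distinct vertices, so they involve disjoint sets
of edge labels. Each is a linear equation over $\F_2^w$ involving at least one label
from the batch. Exactly an $N^{-r}$ fraction of the assignments therefore pass all of
them, and the probability of passing is at most $2^kN^{-r}$. It follows that
\[
\mathbf 1[\text{no abort}]\cdot N^{\#\text{tests passed}}\cdot
2^{-\#\text{cells opened}}
\]
is a nonnegative supermartingale that starts at $1$. On $\cE_K$ its final value is at
least $N^m2^{-\ell}$. This proves \eqref{eq:EK}.

\emph{Summing over $K$.} For $m\ge\ell/4$, using $\lambda2^{-\lambda/2}\le2$,
\[
\binom{3B}{m}N^{-m}\le\Big(\frac{12eB}{\ell N}\Big)^m
\le\big(2^{-8-\lambda/2}\big)^m.
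\]
The sum over $m\ge\ell/4$ is at most $2\cdot2^{-2\ell-\lambda\ell/8}$. Multiplying by
the factors $2^\ell$ from \eqref{eq:EK} and from resampling gives the lemma.
\end{proof}

\subsection{Missed cells hide the answer}
\label{app:flags}

Let $\chi\in\F_2^{\ell N}$ be the indicator vector of the trajectory. It has one block
of $N$ coordinates for each vertex, and block $j$ is the unit vector $e_{a_j}$.

Fix a leaf and a table $Y\in\cY$. Let $\cB\subseteq\F_2^{\ell N}$ be the set of flag
vectors of those tables in $\cY$ that have the same labels as $Y$. Define
\[
V=\operatorname{span}\Big\{\xi\in\F_2^{\ell N}:
\big|\E_{y\in\cB}(-1)^{\langle\xi,y\rangle}\big|\ge\tfrac1{10}\Big\}.
\]
This subspace depends only on the leaf and the labels of $Y$.

\begin{lemma}[Few parities are predictable]
\label{lem:chang}
At a leaf with $\Phi+Q\le3B$, we have $\dim V\le800B$ for all but a $2^{-B}$ fraction
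of $Y\in\cY$.
\end{lemma}

\begin{proof}
Let $\kappa=\ell N-\log|\cB|$. The tables in $\cY$ agree on $Q$ cells, so their labels
take at most $(|\Gamma|/2)^{\ell N-Q}$ values. Also
$|\cY|\ge|\Gamma|^{\ell N-Q}2^{-\Phi}$. The fraction of $Y\in\cY$ with $\kappa>4B$ is
therefore at most
\[
\frac{(|\Gamma|/2)^{\ell N-Q}\;2^{\ell N-4B}}{|\Gamma|^{\ell N-Q}\;2^{-\Phi}}
=2^{\Phi+Q-4B}\le2^{-B}.
\]
It remains to show that $\dim V\le200\kappa$, which is Chang's lemma. Choose a basis of
$V$ from its spanning set, and extend it to a basis $\xi_1,\dots,\xi_{\ell N}$ of the
whole space. For uniform $y\in\cB$, the bits $\langle\xi_i,y\rangle$ determine $y$. A
bit $b$ with $|\E(-1)^b|\ge\theta$ has entropy at most $1-\theta^2/2$. Subadditivity of
entropy gives $\log|\cB|\le\ell N-(\dim V)/200$.
\end{proof}

\begin{lemma}[The trajectory avoids small subspaces]
\label{lem:avoid}
For every leaf and every $Y\in\cY$ with $\dim V\le800B$,
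\[
\Pr_{X\in\cX}[\chi\in V\text{ and at least }\ell/4\text{ vertices are missed}]
\le2^{-\ell}.
\]
\end{lemma}

\begin{proof}
Let $V_j$ be the subspace of vectors in $V$ that vanish on blocks $1,\dots,j-1$. Let
$D_j=\dim V_j-\dim V_{j+1}$, which is the dimension of the projection of $V_j$ onto
block $j$. Then $\sum_jD_j=\dim V$.

Given $a_1,\dots,a_{j-1}$, call an address $a$ \emph{allowed} if some vector of $V$
begins with the blocks $e_{a_1},\dots,e_{a_{j-1}},e_a$. If $a$ and $a'$ are allowed,
then $e_a\oplus e_{a'}$ lies in the projection of $V_j$. For fixed $a$ and varying
$a'\ne a$, these vectors are linearly independent. So at most $D_j+1$ addresses are
allowed. If $\chi\in V$, then every $a_j$ is allowed.

Call a vertex $i$ \emph{light} if $i<\ell$ and $D_{i+1}\le12800B/\ell$. At most
$\ell/16+1\le\ell/8$ vertices are not light. On the event in the lemma, at least
$\ell/8$ vertices are therefore both light and missed.

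Keep $V$ fixed, and expose the trace of $Z^*$ in order. Before the $i$th record is
exposed, we know $a_1,\dots,a_i$. We thus know whether $i$ is missed, and which values
of $a_{i+1}$ are allowed. If $i$ is missed, its record is uniform. Because of the edge
$i\to i+1$, so is $a_{i+1}$. If $i$ is also light, then $a_{i+1}$ is allowed with
conditional probability at most
\[
\frac{12800B/\ell+1}{N}=12800\cdot2^{-30}\lambda2^{-\lambda}+\frac1N\le2^{-16}.
\]
The event requires at least $\ell/8$ such trials, and success in the first $\ell/8$ of
them. For $Z^*$ its probability is at most $2^{-2\ell}$. Lemma~\ref{lem:resample}
completes the proof.
\end{proof}

\subsection{Completing the proof}
\label{app:finish}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By averaging over the random choices, it suffices to treat a deterministic protocol.
Let $W$ be the set of inputs on which its run costs at most $B$. Apply
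Lemma~\ref{lem:check} with $L=\ell/8$. Then
\[
\log|\cA|\le16B/\ell+\log(\ell B)\le\lambda\ell/16.
\]
Refine each $\Pi_\alpha$ as in Section~\ref{app:refine}. Each of its leaves is either
contained in $W_\alpha$ or disjoint from it. The leaves of the first kind, taken over
all $\alpha$, partition $W$ into rectangles. On each of them the output is constant and
$\Lambda\le2B$. For an input in $W$, we define $\Phi$, $Q$, $V$ and the early and
missed vertices using its leaf in this partition.

By Lemmas~\ref{lem:few} and~\ref{lem:early} and a union bound over $\alpha$, the inputs
in $W$ that have $\Phi+Q>3B$ or at least $\ell/4$ early vertices have total probability
at most
\[
2^{\lambda\ell/16}\big(2^{-\lambda\ell}+2^{1-\lambda\ell/8}\big)
\le3\cdot2^{-\ell/16}.
\]
By Lemma~\ref{lem:dichotomy}, every other input in $W$ has at least $\ell/4$ missed
vertices. Lemmas~\ref{lem:chang} and~\ref{lem:avoid} hold conditionally on each leaf,
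so they need no union bound. Hence
\[
\Pr[(X,Y)\in W\text{ and }\chi\in V]
\le3\cdot2^{-\ell/16}+2^{-B}+2^{-\ell}<\tfrac1{20}.
\]

Now condition on a leaf of the partition, on $X$, and on the labels of $Y$. This fixes
$\chi$, $V$, the output, and the flag vector $x$ of $X$. Since the leaf is a rectangle,
the flag vector $y$ of $Y$ is uniform on $\cB$. The correct answer is
$\langle\chi,x\rangle\oplus\langle\chi,y\rangle$. If $\chi\notin V$, the output equals
it with probability at most $\frac12+\frac1{20}$. The probability that the input lies
in $W$ and the output is correct is therefore less than
$\frac12+\frac1{20}+\frac1{20}=\frac35$.
\end{proof}

\section{Proofs of Proposition~\ref{prop:upper} and its corollaries}
\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
For $j=2,\dots,\ell$, Alice announces $\bigoplus_{i\to j}X(i,a_i)_{i\to j}$, and Bob
announces the corresponding sum for $Y$. The XOR of the two is $a_j$. Finally, each
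player announces the parity of their flags on the trajectory. The total is
$2(\ell-1)w+2\le2\ell w$ bits.

For the second claim, take a protocol tree of depth at most $C$, and let
$k=\lfloor\log C\rfloor$. After each of Bob's steps, the state is the path from the
root to the current node. Alice appends the bit she would send at each of her nodes in
the next $k$ levels. There are fewer than $2^k\le C$ such nodes. Bob, who knows the
length of the path from the step number, descends $k$ levels or reaches a leaf. He
writes the new path. There are at most $2\lceil C/k\rceil$ steps, and each state has at
most $2C$ bits.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, put
$w=\lceil(1+\varepsilon/2)\log\ell\rceil$, and let $\ell$ be the largest power of two
with $2\ell w\le C$. Then $\ell=\Theta(C/\log C)$ and $\log(N/\ell)=\Theta(\log C)$.
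The input length is $O(\ell^{2+\varepsilon/2}\log^6\ell)=O(C^{2+\varepsilon})$. The
function $\CR_{\ell,N}$ has communication complexity at most $C$, and by
Theorem~\ref{thm:main} it needs cumulative memory $\Omega(C^2/\log C)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
For $N=2\ell$ we have $n=\Theta(\ell^2\log^6\ell)$, so $2\ell w\le\sqrt n$ for large
$\ell$. Suppose a protocol with memory $S$ communicates $C'$ bits. Simulate it by a
stateless protocol whose state holds both memories, the bit in transit and $O(1)$
control bits. This takes $O(1)$ steps per bit, so its cumulative memory is $O(C'S)$.
Theorem~\ref{thm:main} gives $C'S=\Omega(\ell^2)=\Omega(n/\log^6n)$. For a streaming
algorithm, each pass over $X$ followed by $Y$ is two stateless steps with states of
$O(S)$ bits.
\end{proof}

\section{Proof of Theorem~\ref{thm:transformer}}
\label{app:transformer}

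\begin{proof}[Proof of (i)]
\emph{Fetching a bit.} Give each input position, scratchpad position and slot a
distinct identifier in $\{\pm1\}^{O(\log n)}$, and use it as the attention key. The
identifier of an input bit lists its table, its vertex, its address and its index
within the record. In particular, the address appears as a substring. Scale the queries
so that the score of identifier $v$ against the desired identifier $u$ is
$p\langle u,v\rangle$. Padding the head dimension to a power of four makes this scaling
exact. Every other score is at least $2p$ below the maximum, so its exponential rounds
to zero. The head therefore copies the value at $u$ exactly. All numbers are in range
for a suitable $p=\Theta(\log n)$.

\emph{One vertex.} Let $b_j$ be the parity of the flags in the first $j$ trajectory
cells, with $b_0=0$. Suppose the pairs $(a_i,b_i)$ for $i<j$ are stored at known
identifiers. The following constant number of sublayers compute $(a_j,b_j)$.
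\begin{enumerate}
\item Use $O(\Delta w)$ heads to fetch $b_{j-1}$ and the addresses $a_i$ of the parents
of $j$.
\item Use $O(\Delta w)$ heads to fetch the labels $X(i,a_i)_{i\to j}$ and
$Y(i,a_i)_{i\to j}$. Their XOR is $a_j$.
\item Fetch the flags of $X(j,a_j)$ and $Y(j,a_j)$. Their XOR with $b_{j-1}$ is $b_j$.
\end{enumerate}
The positional encoding supplies the fixed parts of all required identifiers, and mask
bits that switch off unused heads. Each query is an affine function of this encoding
and the bits already computed. A bit $z$ is masked by a bit $\mu$ using
$\mathrm{ReLU}(z+\mu-1)$. The XOR of $k$ bits is a piecewise linear function of their
sum, computed exactly by $O(k)$ ReLU units. The width is $O(\Delta w\log n)$, which is
polylogarithmic in $n$. The weights and encodings are logspace-computable by
Lemma~\ref{lem:graph}.

\emph{The decoder.} After a start token, the decoder writes
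$(a_1,b_1),\dots,(a_\ell,b_\ell)$ in binary. A position that emits a bit of the $j$th
pair runs the procedure for vertex $j$, and selects the required bit with a mask. Keys
and values use only the identifier and token coordinates, which are never overwritten.
So the prompt is read-only. The last of the $\ell(w+1)$ tokens is the answer $b_\ell$.

\emph{The loop.} Slot $j$ starts with the positional encoding for vertex $j$, and with
zeroed registers for $(a_j,b_j)$. In every iteration it runs the procedure, overwrites
its registers and clears its scratch coordinates. A residual ReLU sublayer can do this,
because $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$. By induction, the first $t$ slots are
correct after $t$ iterations. The answer is read from slot $\ell$ after $\ell$
iterations.
\end{proof}

\begin{proof}[Proof of (ii)]
Fix the reasoner's random choices. Alice can compute the keys and values of the first
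half of the input, and Bob can compute those of the second half. The state of the
stateless protocol contains all the slots. Either player can therefore compute the
queries, and the keys and values of the slots.

They evaluate an attention sublayer, for all slots and heads at once, in three passes.
The passes compute the maximum scores, the normalising sums and the weighted sums of
values. In each pass, Alice processes her positions in order and hands the running
registers to Bob. He continues through his positions and then through the slots. The
order of the rounded operations is unchanged, so the result is exact. Bob then applies
the rule that follows the sublayer.

In step $t$ there are $O(s_td)$ registers. Each has $O(p+\log(n+s_t))=O(p)$ bits. A
step of the reasoner thus becomes $O(1)$ stateless steps, with states of $O(s_tdp)$
bits. The protocol has the same success probability as the reasoner, and at most a
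constant times its cumulative memory. Theorem~\ref{thm:main} gives the bound.
\end{proof}

\end{document}
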